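# Benign Overfitting and Intrinsic Dimension in Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide ReLU network, trained to zero squared loss in the neural tangent regime, returns a minimum norm interpolant of its noisy training data. We ask when this prediction rule is accurate, without assuming independence, concentration or symmetry of the coordinates of the input. We prove a finite sample risk bound for every depth and every nonatomic input distribution on the unit sphere of a Hilbert space. The cost of fitting the noise is governed by the intrinsic dimension of the data, measured by the rate at which nearest neighbor distances shrink. For every distribution, the cost is small at most sample sizes once the intrinsic dimension is large compared to the logarithm of the number of significant principal components. If nearest neighbor distances have comparable size across the distribution, the average cost tends to zero if and only if the intrinsic dimension tends to infinity. For every density on a $d$-dimensional manifold, the average cost is of order exactly $1/d$. The proofs rest on a deterministic inequality for the inverse kernel matrix.

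## 1 Introduction

Neural networks and kernel machines can fit noisy labels exactly and still predict well [6, 28]. Bartlett, Long, Lugosi and Tsigler [2] determined when this happens in linear regression, in terms of two effective ranks of the covariance. Their theorem needs the features to be a linear image of independent random variables. They pointed out that the features of a wide neural network are not of this kind, and asked how far the assumption can be relaxed. They also found that benign overfitting is rare for infinite-dimensional data, and suggested that finite dimension might matter for neural networks too.

In this paper, we study the wide network itself and drop the distributional assumptions. The prediction rule is the minimum norm interpolant for the neural tangent kernel of a fully connected ReLU network of any depth. Neither the kernel nor the activation function is tuned to the sample size, and predictions are clipped to the range of the labels. The inputs may have any distribution without atoms on a sphere of finite or infinite dimension. (With atoms, noisy labels cannot be interpolated.)

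Our main result bounds the excess risk by geometric properties of that distribution. Overfitting is benign if the data can be covered by relatively few flat pieces whose radius is not much larger than the distance from a test point to its nearest neighbor. A test point then has very many neighbors at comparable distances, which is the signature of high intrinsic dimension.

The mechanism is a comparison between two lengths. One is the distance $r$ from the test point to the training set. The other is the squared distance $\Gamma$ from its feature vector to the span of the training features, which is a length because the kernel has a cusp. Always $\Gamma=O(r)$. We show that, for every configuration of points, little label noise reaches the points where $\Gamma\ll r$. We then show that high intrinsic dimension forces $\Gamma\ll r$.

Averaging over sample sizes leads to a characterization. For distributions whose nearest neighbor distances have a typical size, overfitting is benign on average exactly when the intrinsic dimension diverges. This single statement covers fixed distributions in Hilbert space, fractal distributions, and sequences of distributions of growing dimension.

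Published proofs of benign overfitting for such kernels need much more structure. Liang and Rakhlin [15] and Liang, Rakhlin and Zhai [16] treat inputs built from independent coordinates, with dimension growing with the sample size. Ghorbani, Mei, Misiakiewicz and Montanari [11] treat the uniform distribution on a high-dimensional sphere. Mei, Misiakiewicz and Montanari [18] assume hypercontractivity and concentration of the kernel diagonal. The most general bounds, due to Tsigler and Bartlett [24] and Barzilai and Shamir [3], need a well-conditioned tail kernel matrix or pointwise control of sums of eigenfunctions. Recent work treats Gaussian inputs with power-law covariance [21, 26] and linear models with general norms [4].

In fixed dimension, interpolation with Laplace, Sobolev and neural tangent kernels is inconsistent [12, 20], unless the kernel is changed with the sample size [12]. Mallinar et al. [17] predicted, from a heuristic Gaussian model of the features, that the cost in dimension $d$ is of order $1/d$. We prove this on average over sample sizes, for every density. Belkin, Hsu and Mitra [5] had obtained a cost of order $1/d$ for a different rule, simplicial interpolation.

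Section 2 gives the definitions. Section 3 states the results and gives examples. Section 4 discusses what they say about deep networks. Section 5 contains the proofs, apart from two calculations in the appendices.

## 2 Definitions and Notation

Let $\mathbb S$ be the unit sphere of a separable Hilbert space $\mathbb H$. We write $\mathbb B(x,s)$ for a closed ball, $\preceq$ for the positive semidefinite order, and $\circ$ for the entrywise product of matrices.

**Definition 1 (Regression problem).** A regression problem is a random pair $(x,y)\in\mathbb S\times[-1,1]$ such that the law $P$ of $x$ has no atoms. Let $f^*(x)=\mathbb E[y\mid x]$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[xx^\top]$. The training pairs $(x_1,y_1),(x_2,y_2),\dots$ are independent copies of $(x,y)$. The excess risk of a function $f$ is
$$\mathcal E(f)=\mathbb E_x\big(\mathrm{clip}(f(x))-f^*(x)\big)^2,$$
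where $\mathrm{clip}$ is the projection onto $[-1,1]$.

Clipping does not affect the fit to the training data.

**Definition 2 (Minimum norm estimator).** Put
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\,\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},$$
and let $\kappa_1^{(l)}$ be the $l$th iterate of $\kappa_1$. Define $N_0(u)=1+u$ and
$$N_l(u)=1+\kappa_1^{(l)}(u)+N_{l-1}(u)\,\kappa_0\big(\kappa_1^{(l-1)}(u)\big).$$
The neural tangent kernel of a ReLU network with $L\ge1$ hidden layers and trainable biases is $K(x,x')=N_L(x^\top x')$; see [8, 10]. Let $\mathcal H$ be its reproducing kernel Hilbert space. The estimator $\hat f$ is the element of $\mathcal H$ of least norm with $\hat f(x_i)=y_i$ for $i\le n$.

The kernel matrix of distinct points is invertible, by Lemma 7 below. So $\hat f(x)=\sum_{j\le n}w_j(x)y_j$, with weights $w(x)\in\mathbb R^n$ that depend only on the inputs. We measure the cost of fitting the noise, and its average over sample sizes, by
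$$V_n=\mathbb E\min\{1,\|w(x)\|^2\},\qquad \bar V_N=\frac{\sum_{n\le N}V_n/n}{\sum_{n\le N}1/n}.$$
For a fixed distribution, $\bar V_N\to0$ means that $V_n\to0$ outside a set of sample sizes of logarithmic density zero.

**Definition 3 (Neighbors and plates).** The nearest neighbor distance is $r_n=\min_{j\le n}\|x-x_j\|$. For integers $D,m\ge1$, a *$(D,m)$-plate of radius $R$* is the set of points of a ball of radius $R$ that lie within distance $R/\sqrt m$ of a given affine subspace of dimension at most $D$.

## 3 Main Results

The first theorem holds for every distribution and every sample size.

**Theorem 4.** *For every $L$ there is a constant $c$ for which the following holds in every regression problem and for every $n\ge1$. First,*
$$\mathbb E\,\mathcal E(\hat f)\le 4V_n+c\inf_{g\in\mathcal H}\left\{\frac{\|g\|_{\mathcal H}^2}{n}+\sqrt{\log 2n}\;\mathbb E\,\frac{(f^*(x)-g(x))^2}{r_n}\right\}.$$
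*Second, take any $J$ sets that are $(D,m)$-plates. Let $R(x)$ be the smallest radius of one that contains $x$, with $R(x)=\infty$ if none does. Then for every $\epsilon>0$,*
$$V_n\le c\epsilon+\frac{2J}{n}\binom{D+m}{m}+\Pr\big(R(x)>\epsilon\sqrt m\,r_n\big).$$
*Moreover, if $y$ is a uniformly random sign independent of $x$, then $\mathbb E\,\mathcal E(\hat f)\ge V_n/24$.*

When $f^*\in\mathcal H$, which is the well-specified setting of [2], the infimum is at most $\|f^*\|_{\mathcal H}^2/n$. So, for a fixed input distribution, the estimator is consistent in all well-specified problems if and only if $V_n\to0$.

The proof of the bound on $V_n$ uses only that the inputs are exchangeable. It therefore applies to any fixed data set from which one random point is held out.

### 3.1 Intrinsic Dimension and Benign Overfitting

On a $d$-dimensional manifold, $r_N$ is of order $N^{-1/d}$. This makes $\log N/\log(1/r_N)$ a natural notion of dimension at sample size $N$; nearest neighbor estimates of dimension such as [14] use the same scaling. The next theorem shows that this dimension controls the cost of overfitting.

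**Theorem 5.** *Let $N\ge2$.*

1. *Let $0<r\le1/2$ and $d=\log N/\log(1/r)$. Let $D\ge2$ satisfy $\sum_{i>D}\lambda_i\le(r/d)^2$. Then, with $c$ depending only on $L$,*
$$\bar V_N\le c\left(\frac{\log D}{d}\right)^{1/3}+\Pr(r_N<r).$$

2. *Suppose that $\mathbb E[r_n]\,\mathbb E[1/r_{n+1}]\le\beta$ for all $n\le N$, and define*
$$d_N=\frac{\log N}{1+\log(\mathbb E r_1/\mathbb E r_N)}.$$
*Then, with $c$ depending only on $L$ and $\beta$,*
$$\frac{1}{c\,d_N\log(2+d_N)}\le\bar V_N\le\frac{c}{d_N^{1/20}}.$$
*Thus, along any sequence of such distributions with $\beta$ bounded, $\bar V_N\to0$ if and only if $d_N\to\infty$.*

Part 1 applies to every distribution, and the covariance enters only through $\log D$. In Part 2 the covariance does not enter at all. Its hypothesis says that nearest neighbor distances have a typical size. Here are two quite different situations in which it holds.

- If $(s/b)^d\le P(\mathbb B(x,s))\le(bs)^d$ for all $x$ in the support and all $s\le2$, with real $d\ge2$, then $\beta=O(b^2)$ and $d_N\to d$.
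- If the points are well separated, in the sense that $\mathbb E[1/r_{N+1}]\le\beta/2$, then $d_N\ge\log N/(1+\log\beta)$. So high-dimensional data is benign on average, however its coordinates depend on each other.

For uniform inputs on a sphere of dimension $D$, the variance of kernel interpolation peaks near the sample sizes $D^m/m!$ [27]. These peaks are the reason for the binomial coefficient in Theorem 4 and for the averaging in Theorem 5.

**Theorem 6.** *Fix the input distribution.*

1. *If $P$ has a density on an embedded $C^1$ submanifold of $\mathbb S$ of dimension $d$, then, with $c$ depending only on $L$,*
$$\limsup_n V_n\le\frac{c}{\sqrt d},\qquad \frac1{cd}\le\liminf_N\bar V_N\le\limsup_N\bar V_N\le\frac cd.$$

2. *Let $x=(\xi,1)/\|(\xi,1)\|$, where $\xi_i=i^{-\alpha/2}\zeta_i$ for $i\ge1$ and $\alpha>1$. Suppose that $\mathbb E\zeta_i^2\le1$, and that for some $b$ and all $k$ the vector $(\zeta_1,\dots,\zeta_k)$ has a density bounded by $b^k$. Then $V_n=O((\log n)^{-1/6})$.*

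3. *If $\lambda_i=O(i^{-\alpha})$ for some $\alpha>1$, and $\log(1/r_n)=o(\sqrt{\log n})$ in probability, then $\bar V_N\to0$.*

The density in Part 1 need not be bounded above or below, and the constants do not depend on it. The coordinates in Part 2 may be dependent and heavy-tailed.

## 4 Deep neural networks

The estimator $\hat f$ is the infinite-width limit of a network trained by gradient descent in the neural tangent parameterization, when the output at initialization is zero [1, 13]. Our theorems concern this limit. They do not cover training in which the features move.

Within this regime, they show that the data need not be finite-dimensional. By [2, Theorem 6], linear interpolation is not benign for Gaussian inputs with eigenvalues $i^{-\alpha}$, $\alpha>1$. By our Theorem 6(2), a fixed ReLU architecture is consistent on the same inputs, once they are normalized, for every $f^*\in\mathcal H$. In Theorem 5(1), for given nearest neighbor distances, faster decay of the input covariance even improves the bound. There is no conflict with [2], whose conditions concern the covariance of the features and not of the inputs.

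We use only one property of the architecture: its kernel equals a multiple of the Laplace kernel, up to a smoother remainder (Lemma 7). All three theorems hold for any kernel with that property and with $\inf K>0$, including the Laplace kernel itself.

## 5 Proof

The symbol $c$ denotes constants that may change between occurrences. Unless we say otherwise, they depend only on $L$. We use without comment Schur's theorem that an entrywise product of positive semidefinite matrices is positive semidefinite.

### Outline

Most of the proof is deterministic. Fix distinct points $z_0,\dots,z_n\in\mathbb S$. For a positive definite kernel matrix on these points, with inverse $G$, put
$$\gamma_i=1/G_{ii},\qquad w_{ij}=-\gamma_iG_{ij},\qquad \rho_{ij}=\sqrt{\gamma_i\gamma_j}\,G_{ij}.$$
Block inversion gives three standard facts.

- The vector $w_i=(w_{ij})_{j\ne i}$ lists the weights with which the interpolant on the other points predicts at $z_i$.
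- The number $\gamma_i$ is the squared distance from the $i$th feature vector to the span of the others, and this distance is attained with coefficients $w_i$. It is also the largest $\gamma$ for which the kernel matrix dominates $\gamma e_ie_i^\top$.
- Deleting $z_j$ changes $\gamma_i$ to $\gamma_i/(1-\rho_{ij}^2)$.

The central inequality is that, for every $j$,
$$\sum_{i\ne j}\frac{\|z_i-z_j\|}{\gamma_i}\,w_{ij}^2\le c. \tag{1}$$
It says that the label at $z_j$ has little total influence on points whose $\gamma_i$ is small compared to their distance from $z_j$. We prove (1) for the Laplace kernel and transfer it to $K$. We then bound $\gamma_i$ by polynomial approximation on plates. Exchangeability turns these facts into risk bounds.

Let $A_\theta$ be the matrix with entries $e^{-\theta\|z_i-z_j\|}$. The classical formula
$$e^{-\theta s}=\int_0^\infty e^{-ts^2/2}\,\nu_\theta(t)\,dt,\qquad \nu_\theta(t)=\frac{\theta}{\sqrt{2\pi}}\,t^{-3/2}e^{-\theta^2/(2t)}, \tag{2}$$
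writes it as a mixture of Gaussian kernel matrices. Since $\nu_{2\theta}\le2\nu_\theta$, for every $\theta>0$ we have
$$A_\theta\succ0,\qquad A_\theta\circ A_\theta=A_{2\theta}\preceq2A_\theta. \tag{3}$$
Let $\mathbf K$ be the matrix with entries $K(z_i,z_j)$, and put $M=A_1-\frac12A_2$. The next lemma refines the equivalence of the two kernels proved in [8, 10]. Its proof is in Appendix A.

**Lemma 7.** *With $c_L=L(L+1)/\pi$,*
$$A_1/c\preceq\mathbf K\preceq cA_1,\qquad -cM\preceq \mathbf K/c_L-A_1\preceq cM.$$

### The inverse of a Laplace matrix

Fix $\theta>0$, and write $A=A_\theta$ and $G=A^{-1}$. Let $\phi_i$ be a basis of $\mathbb R^{n+1}$ with Gram matrix $A$. Let $\psi_i$ be the dual basis, whose Gram matrix is $G$. Define
$$B=I+A\circ G-G,\qquad \tau_j=\tfrac12(\phi_j\otimes\psi_j+\psi_j\otimes\phi_j).$$
Thus $B_{ii}=1$, and $B_{ij}=-(1-A_{ij})G_{ij}$ for $i\ne j$. Let $\tau_j^\perp$ be the component of $\tau_j$ orthogonal to all the $\phi_i\otimes\phi_i$.

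The following lemma combines (3) with Styan's inequality $2(A\circ A)^{-1}\preceq I+A\circ A^{-1}$ [23]. We need the size of the gap in that inequality, so we include the argument.

**Lemma 8.** *We have $B\succeq0$ and $A_{2\theta}^{-1}\preceq G\circ G$. For every $j$,*
$$\|\tau_j^\perp\|^2\le\tfrac12,\qquad \big(G(A-\tfrac12A_{2\theta})G\big)_{jj}\le1.$$

*Proof.* The tensors $\phi_i\otimes\phi_i$ have Gram matrix $A_{2\theta}$. If a family is biorthogonal to them, its projection onto their span has Gram matrix $A_{2\theta}^{-1}$.

The family $\psi_j\otimes\psi_j$ is biorthogonal to them and has Gram matrix $G\circ G$. Hence $A_{2\theta}^{-1}\preceq G\circ G$.

The family $\tau_j$ is also biorthogonal to them, and has Gram matrix $\frac12(I+A\circ G)$. Hence
$$B=\big(2A_{2\theta}^{-1}-G\big)+2\big(\langle\tau_i^\perp,\tau_j^\perp\rangle\big)_{i,j}.$$
Both terms are positive semidefinite, the first by (3). Since $B_{jj}=1$, both have diagonal entries at most $1$.

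Finally, $(I-X)^{-1}\succeq I+X$ for $0\preceq X\prec I$. Taking $X=G^{1/2}(A-\frac12A_{2\theta})G^{1/2}$ gives $2A_{2\theta}^{-1}-G\succeq G(A-\frac12A_{2\theta})G$. ∎

The matrix $A_1$ dominates each $\gamma_ie_ie_i^\top$ separately. We now show that it dominates their sum, up to a universal constant. This is a multiscale relative of results on interpolating sequences [7, 22]. The use of squared dual functions comes from that theory, and the last step resembles Onsager's electrostatic inequality [19].

**Lemma 9.** *For $\theta=1$, we have $G\preceq c\,\mathrm{diag}(1/\gamma_i)$.*

*Proof.* Write $\gamma_i(\theta)$ for the value of $\gamma_i$ for the matrix $A_\theta$.

*Step 1: one scale.* For any $\theta$, the matrix $B\circ G$ is positive semidefinite. Evaluating its quadratic form at the vector with entries $|u_i|/\sqrt{\gamma_i(\theta)}$ gives
$$\sum_{i\ne j}\frac{1-A_{ij}}{\sqrt{\gamma_i(\theta)\gamma_j(\theta)}}\,G_{ij}^2\,|u_i||u_j|\le\sum_i\frac{u_i^2}{\gamma_i(\theta)^2}.$$
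Both $\gamma_i(\theta)$ and $\gamma_j(\theta)$ are at most $1-A_{ij}^2\le2(1-A_{ij})$, so the fraction on the left is at least $1/2$. Hence $G\circ G\preceq3\,\mathrm{diag}(\gamma_i(\theta)^{-2})$. By Lemma 8,
$$A_{2\theta}\succeq\tfrac13\,\mathrm{diag}\big(\gamma_i(\theta)^2\big). \tag{4}$$

*Step 2: a product rule.* Suppose $F$ and $F'$ have unit diagonal, with $F\succeq\mathrm{diag}(a_i)$ and $F'\succeq\mathrm{diag}(a_i')$. The entrywise product of $F-\mathrm{diag}(a_i)$ and $F'-\mathrm{diag}(a_i')$ is positive semidefinite, which says that
$$F\circ F'\succeq\mathrm{diag}\big(1-(1-a_i)(1-a_i')\big). \tag{5}$$
From now on $\gamma_i=\gamma_i(1)$. Applying (5) repeatedly to $A_1\succeq\gamma_ie_ie_i^\top$ gives $\gamma_i(\theta)\ge1-(1-\gamma_i)^\theta$ for integers $\theta\geq 1$. Since $(1-e^{-1})^2/3>1/8$, (4) implies that for all integers $s\ge1$,
$$A_{2^s}\succeq\tfrac18\,\mathrm{diag}\big(\mathbb 1[2^s\gamma_i\ge2]\big). \tag{6}$$

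*Step 3: all scales.* Take $\theta=1$. For an integer $p\ge0$, let $p_s=\lfloor\frac14\sqrt{p/2^s}\rfloor$. Then $\sum_{s\ge1}2^sp_s\le p$. So $A_p\circ B$ is the entrywise product of $p_s$ copies of $A_{2^s}$, for each $s$, and one further positive semidefinite matrix with unit diagonal.

For each $i$ there is an $s\ge1$ with $2\le2^s\gamma_i<4$, and for that $s$ we have $p_s\ge\sqrt{p\gamma_i}/8-1$. By (5) and (6),
$$I-A_p\circ B\preceq\mathrm{diag}\Big((7/8)^{\sqrt{p\gamma_i}/8-1}\Big).$$
For $i\ne j$ we have $G_{ij}=-B_{ij}\sum_{p\ge0}A_{ij}^p$. Therefore
$$G-\mathrm{diag}(1/\gamma_i)=\sum_{p\ge0}(I-A_p\circ B)\preceq c\,\mathrm{diag}(1/\gamma_i).\qquad∎$$

### The influence of one label

**Lemma 10.** *For $\theta=1$ and every $j$, we have $S:=\sum_{i\ne j}\gamma_iG_{ij}^2(1-A_{ij}^2)\le c$.*

*Proof.* Put $u_i=\gamma_iG_{ij}(\phi_j-A_{ij}\phi_i)$ and $U=\sum_{i\ne j}\psi_i\otimes u_i$. Since $\langle u_i,\phi_i\rangle=0$, the tensor $U$ is orthogonal to every $\phi_l\otimes\phi_l$. Since $\langle\psi_i,\phi_j\rangle=0$ for $i\ne j$,
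$$\langle U,\tau_j^\perp\rangle=\langle U,\tau_j\rangle=\tfrac12\sum_{i\ne j}G_{ij}\langle u_i,\phi_j\rangle=S/2.$$
Applying Lemma 9 to each coordinate of the $u_i$ gives
$$\|U\|^2=\sum_{i,l\ne j}G_{il}\langle u_i,u_l\rangle\le c\sum_{i\ne j}\|u_i\|^2/\gamma_i=cS.$$
By the Cauchy–Schwarz inequality and Lemma 8, $S^2/4\le cS/2$. ∎

From here on, $G$, $\gamma_i$, $w_{ij}$ and $\rho_{ij}$ refer to the neural tangent kernel matrix $\mathbf K$.

**Lemma 11.** *We have $\mathbf K\succeq\mathrm{diag}(\gamma_i)/c$, and $\gamma_i\le c\|z_i-z_j\|$ for $i\ne j$. Inequality (1) holds. In particular, $\sum_{i\ne j}w_{ij}^2\le c$ for every $j$.*

*Proof.* Rescaling the kernel changes only the constants, so assume $c_L=1$. Write $G'=A_1^{-1}$ and $\gamma_i'=1/G'_{ii}$. By Lemma 7, $\gamma_i$ and $\gamma_i'$ agree up to a constant factor. The first two claims then follow from Lemma 9 and from $\gamma_i'\le1-e^{-2\|z_i-z_j\|}$.

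Let $v=(G-G')e_j=-G(\mathbf K-A_1)G'e_j$. By Lemma 7, $\mathbf K-A_1=M^{1/2}XM^{1/2}$ for some $X$ with $\|X\|\le c$. Also $\|M^{1/2}GM^{1/2}\|\le c$, because $M\preceq A_1\preceq c\mathbf K$. Using Lemma 8 in the last step,
$$\sum_i\gamma_iv_i^2\le c\,v^\top\mathbf Kv\le c\,(G'MG')_{jj}\le c.$$
Distances on $\mathbb S$ are at most $2$, so $\|z_i-z_j\|\le3(1-e^{-2\|z_i-z_j\|})\le3$. Now $G_{ij}^2\le2(G_{ij}')^2+2v_i^2$, and Lemma 10 gives $\sum_{i\ne j}\gamma_iG_{ij}^2\|z_i-z_j\|\le c$. This is (1). ∎

### Bounds on $\gamma_i$

**Lemma 12.** *There is a constant $c_1$ such that, if $t\ge1$ and $\sum_{j\ne i}e^{-t\|z_i-z_j\|^2/2}\le1/c_1$, then $\gamma_i\ge1/(c\sqrt t)$. In particular,*
$$\gamma_i\ge\frac{\min_{j\ne i}\|z_i-z_j\|}{c\sqrt{\log2n}}.$$

*Proof.* Let $v_i=1$ and $v_j=-w_{ij}$ for $j\neq i$, so that $\gamma_i=v^\top\mathbf Kv$. Let $F_{t'}$ be the matrix with entries $e^{-t'\|z_j-z_l\|^2/2}$. By Lemma 11, $|w_{ij}|\le c$. So if $c_1$ is large enough, then for all $t'\ge t$,
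$$v^\top F_{t'}v\ge(F_{t'}v)_i^2\ge1/4.$$
By Lemma 7 and (2), $\gamma_i\ge c^{-1}\int_t^\infty\nu_1\ge1/(c\sqrt t)$. For the last claim, take $t=c\log(2n)/\min_{j\ne i}\|z_i-z_j\|^2$. ∎

The upper bound uses local polynomial approximation, as in the theory of scattered data interpolation [25]. A dimension count replaces the usual assumption that the points fill a region.

**Lemma 13.** *There is a constant $c_0$ such that a $(D,m)$-plate of radius $R$ contains fewer than $2\binom{D+m}m$ points $z_i$ with $\gamma_i>c_0R/\sqrt m$.*

*Proof.* Let $z'$ denote the projection of $z$ onto the affine subspace of the plate. The Laplace kernel is translation invariant, so in working with it we may assume that this subspace is linear and that $\|z'\|\le R$ on the plate.

Let $T$ have density $\nu_1$, and let $W$ be an independent isonormal Gaussian process on $\mathbb H$. By (2), $\Phi(z)=\exp(\mathrm i\sqrt T\,W(z))$ is a feature map into $L^2$ for $e^{-\|z-\tilde z\|}$. Put $t_0=m/(6R^2)$ and
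$$\Pi(z')=\mathbb 1[T\le t_0]\sum_{l<m}\frac{(\mathrm i\sqrt T\,W(z'))^l}{l!}.$$
Given $T\le t_0$, the mean square of the Taylor remainder is at most
$$\frac{(TR^2)^m(2m-1)!!}{(m!)^2}\le\Big(\frac{2eTR^2}{m}\Big)^m\le\frac T{t_0}.$$
So $\|\Phi(z')-\Pi(z')\|^2\le\mathbb E\min\{1,T/t_0\}\le cR/\sqrt m$. Also $\|\Phi(z)-\Phi(z')\|^2\le2R/\sqrt m$. Hence $\|\Phi(z)-\Pi(z')\|^2\le cR/\sqrt m$ on the plate.

Let $k=\binom{D+m}m$, and take any $2k$ of the points in the plate. Consider the vectors $v\in\mathbb R^{2k}$ such that $\sum_iv_i\,q(z_i')=0$ for all polynomials $q$ of degree less than $m$. They form a subspace of dimension at least $k$, on which
$$v^\top A_1v=\Big\|\sum_iv_i\big(\Phi(z_i)-\Pi(z_i')\big)\Big\|^2.$$
The quadratic form on the right has trace at most $2k\,cR/\sqrt m$. So some unit vector in the subspace has $v^\top A_1v\le2cR/\sqrt m$. By Lemmas 7 and 11, one of the $2k$ points has $\gamma_i\le c_0R/\sqrt m$. ∎

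### Proof of Theorem 4

Take $z_0=x$ and $z_j=x_j$, and write $\Gamma_n$ for $\gamma_0$. Sum (1) over $j$, and keep only those $i$ with $\gamma_i\le\epsilon\min_{j\ne i}\|z_i-z_j\|$. This shows that the sum of $\|w_i\|^2$ over such $i$ is at most $c\epsilon(n+1)$. By exchangeability,
$$V_n\le c\epsilon+\Pr(\Gamma_n>\epsilon r_n). \tag{7}$$
Exchangeability and Lemma 13 give, for any fixed $(D,m)$-plate $\mathcal P$ of radius $R$,
$$\Pr\big(x\in\mathcal P,\ \Gamma_n>c_0R/\sqrt m\big)\le\frac2n\binom{D+m}m. \tag{8}$$
Apply (7) with $c_0\epsilon$ in place of $\epsilon$, and sum (8) over the $J$ plates. This proves the bound on $V_n$.

For the risk, write $\hat f(x)-f^*(x)=a+\sum_jw_j(x)\varepsilon_j$, where $\varepsilon_j=y_j-f^*(x_j)$ and $a=\sum_jw_j(x)f^*(x_j)-f^*(x)$. Given the inputs, the $\varepsilon_j$ are independent and centered, with variance at most $1$. The clipped error is at most $2$, so Jensen's inequality gives
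$$\mathbb E\,\mathcal E(\hat f)\le2\,\mathbb Ea^2+\mathbb E\min\{4,2\|w(x)\|^2\}\le2\,\mathbb Ea^2+4V_n.$$
Let $\mathbf f=(f^*(z_i))_i$, so that $a=-\gamma_0(G\mathbf f)_0$. For every $g\in\mathcal H$, the vector $\mathbf g=(g(z_i))_i$ satisfies $\mathbf g^\top G\mathbf g\le\|g\|_{\mathcal H}^2$. Using the first claim of Lemma 11 twice,
$$\sum_i\gamma_i^2(G\mathbf f)_i^2\le c\,\mathbf f^\top G\mathbf f\le c\|g\|_{\mathcal H}^2+c\sum_i\frac{(f^*(z_i)-g(z_i))^2}{\gamma_i}.$$
Take expectations, divide by $n+1$, and apply Lemma 12. This proves the risk bound.

Finally, for independent random signs the Paley–Zygmund inequality gives $(\sum_jw_jy_j)^2\ge\|w\|^2/2$ with probability at least $1/12$. This proves the lower bound. ∎

### Proof of Theorem 5, Part 1

We may assume $d\ge\log D$. Put $m=\lceil(d/\log D)^{2/3}\rceil$ and $k=\binom{D+m}m$, so that $\log k\le2m\log D$. Let $\mathcal F$ be the set of points within distance $r/\sqrt m$ of the span of the top $D$ eigenvectors. By Markov's inequality, $\Pr(x\notin\mathcal F)\le m/d^2$.

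We claim that each scale $R\ge r$ causes trouble for only a limited range of sample sizes:
$$\sum_{n\ge1}\frac1n\Pr\big(x\in\mathcal F,\ r_n\le R,\ \Gamma_n>2c_0R/\sqrt m\big)\le c+\log k. \tag{9}$$

To prove this, choose centers $o_1,o_2,\dots\in\mathbb S$ greedily. Among the points outside $\bigcup_{l'<l}\mathbb B(o_{l'},2R)$, pick $o_l$ so that $p_l=P(\mathbb B(o_l,R))$ is at least half the supremum, and stop if no point with positive ball mass remains. The balls $\mathbb B(o_l,R)$ are disjoint, so $\sum_lp_l\le1$.

Let $U_l$ be the part of $\mathbb B(o_l,2R)$ that was not covered earlier, and let $q_l=P(U_l)$. Every $x\in U_l\cap\mathbb S$ has $P(\mathbb B(x,R))\le2p_l$. A point that is never covered has $P(\mathbb B(x,R))=0$, and such points form a null set.

The set $U_l\cap\mathcal F$ lies in a $(D,m)$-plate of radius $2R$. By (8) and a union bound for $r_n\le R$, the part of the event in (9) where $x\in U_l$ has probability at most $\min\{2np_lq_l,\ q_l,\ 2k/n\}$. Splitting the sum at $n=1/p_l$ and $n=k/q_l$ gives, when $q_l>0$,
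$$\sum_n\frac1n\min\{2np_lq_l,\ q_l,\ 2k/n\}\le q_l\big(c+\log_+(kp_l/q_l)\big)\le q_l(c+\log k)+p_l.$$
Summing over $l$ proves (9).

Suppose $n\le N$ and $r_N\ge r$. Then $R/2\le r_n\le R$ for one of at most $c\log(1/r)$ scales $R=2^sr$. Apply (7) with $\epsilon=4c_0/\sqrt m$, and sum (9) over these scales:
$$\bar V_N\le\frac c{\sqrt m}+\frac m{d^2}+\Pr(r_N<r)+\frac{c\log(1/r)\,m\log D}{\log N}.$$
The choice of $m$ gives the result. ∎

### Averaging over sample sizes

Let $\Gamma_0=K(x,x)$, and let $\Delta_n=1-\Gamma_n/\Gamma_{n-1}$ be the relative decrease caused by the $n$th training point. In the notation of the outline, $\Delta_n=\rho_{0n}^2$.

**Lemma 14.** *We have $n\,\mathbb E\Delta_n\le cV_n$. Conversely, for every interval $\mathcal I=[g,\Xi g]$ with $g>0$ and $\Xi\ge1$,*
$$V_n\le c\Pr(\Gamma_n\notin\mathcal I)+\Xi\,n\,\mathbb E\big[\Delta_n\mathbb 1[\Gamma_n\in\mathcal I]\big],\qquad \sum_n\Delta_n\mathbb 1[\Gamma_n\in\mathcal I]\le1+\log\Xi.$$

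*Proof.* Since $\rho_{ij}^2=w_{ij}w_{ji}$, the sum of $\rho_{ij}^2$ over pairs $i\neq j$ with $\|w_i\|,\|w_j\|\le1$ is at most $\sum_i\min\{1,\|w_i\|^2\}$. By Lemma 11 the matrix $(\rho_{ij})$ has operator norm at most $c$. So each index with $\|w_i\|>1$ contributes at most $c$ more. Exchangeability gives the first claim.

If $\gamma_i,\gamma_j\in\mathcal I$, then $w_{ij}^2=\rho_{ij}^2\gamma_i/\gamma_j\le\Xi\rho_{ij}^2$. An index with $\gamma_j\notin\mathcal I$ contributes to $\sum_i\min\{1,\|w_i\|^2\}$ at most $1$ through its row. By Lemma 11, it contributes at most $c$ through its column. Exchangeability gives the second claim.

The sequence $\Gamma_n$ is nonincreasing. Its first visit to $\mathcal I$ has $\Delta_n\le1$, and later visits have $\Delta_n\le\log(\Gamma_{n-1}/\Gamma_n)$, which telescopes. ∎

### Proof of Theorem 5, Part 2

Constants may now depend on $\beta$. Put $\varrho_q=2^{-q}\,\mathbb Er_1$, and say that $n\le N$ is in *epoch* $q$ if $\varrho_q/2<\mathbb Er_n\le\varrho_q$. Let $Q$ be the epoch of $N$, so that $Q+1$ is within a constant factor of $(\log N)/d_N$.

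Let $n_q$ be the largest $n\le N$ in an epoch at most $q$, with $n_q=1$ for $q<0$. Define
$$h_q=1+\sum_{s\ge1}2^{-s}\log(n_q/n_{q-2s}).$$
Telescoping gives
$$\sum_{q=0}^Qh_q\le Q+1+4\log N. \tag{10}$$

**Lemma 15.** *If $n$ is in epoch $q$ and $a\ge2$ is a power of two, then with probability at least $1-c/a$,*
$$\frac{\varrho_q}{c\sqrt{a^3h_q}}\le\Gamma_n\le ca\varrho_q.$$

*Proof.* The hypothesis gives $\mathbb E[1/r_n]\le\beta/\mathbb Er_n$. So by Markov's inequality, $\varrho_q/a\le r_n\le a\varrho_q$ with probability at least $1-c/a$. The upper bound follows from Lemma 11.

For $2^s\ge a$, let $Z_s$ count the training points in $\mathbb B(x,2^s\varrho_q)$, and let $n'=n_{q-2s}$. We claim that $Z_s\le2^sn/n'$ with probability at least $1-c2^{-s}$.

This is trivial if $q<2s$. Otherwise $\mathbb Er_{n'}>2^{2s-1}\varrho_q$, so $\Pr(r_{n'}\le2^s\varrho_q)\le2\beta2^{-s}$. Whenever the ball has mass at least $1/n'$, the event $r_{n'}\le2^s\varrho_q$ has conditional probability at least $1/2$ given $x$. So the ball has mass less than $1/n'$ except with probability $4\beta2^{-s}$. Markov's inequality for $Z_s$ proves the claim.

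Thus, with probability at least $1-c/a$, we have $Z_s\le\exp(2^{s+1}h_q)$ for all $s$ with $2^s\ge a$. Take $t=c_2a^3h_q/\varrho_q^2$ and group the training points into dyadic shells:
$$\sum_je^{-t\|x-x_j\|^2/2}\le e^{(2-c_2/2)ah_q}+\sum_{s:\,2^s>a}e^{(2-c_2)2^sh_q}.$$
For a large constant $c_2$, this is at most $1/c_1$ and $t\ge1$. Lemma 12 gives the lower bound. ∎

*Upper bound.* We may assume $d_N\ge1$. In epoch $q$, apply Lemma 14 to the interval of Lemma 15, whose ratio is $\Xi_q=ca^{5/2}\sqrt{h_q}$. Since $\Xi(1+\log\Xi)\le2\,\Xi^{3/2}$, Hölder's inequality and (10) give
$$\sum_{n\le N}\frac{V_n}n\le\frac{c\log N}a+ca^4\sum_{q=0}^Qh_q^{3/4}\le c\Big(\frac1a+\frac{a^4}{d_N^{1/4}}\Big)\log N.$$
Choose $a$ of order $d_N^{1/20}$.

*Lower bound.* By Jensen's inequality, $\mathbb Er_{n+1}\ge\mathbb Er_n/\beta$. So at least $(Q+1)/c$ epochs are nonempty. By (10), at least half of these have $h_q\le c(1+d_N)$.

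Let $b=\lceil c\log(2+d_N)\rceil$ with $c$ large. Take such an epoch $q$ with $q+b\le Q$, and let $n'$ be the first index in an epoch at least $q+b$. Lemma 15, with a large constant $a$, shows that $\Gamma_{n'}\le\Gamma_{n_q}/2$ with probability at least $1/2$. Hence
$$\sum_{n_q<n\le n'}\mathbb E\Delta_n\ge\mathbb E\big[1-\Gamma_{n'}/\Gamma_{n_q}\big]\ge\tfrac14.$$
Each $n$ lies in at most $b$ of these ranges. Lemma 14 therefore gives $\sum_{n\le N}V_n/n\ge(Q+1)/(cb)-c$.

The same sum is at least $V_1$, and $V_1\ge1/c$ because $1\le K\le2L+2$. Combining the two bounds, the sum is at least $(Q+1)/(cb)$ for a larger $c$. This is the claim. ∎

Theorem 6 is proved in Appendix B.

## 6 Conclusions and Further Work

For wide ReLU networks in the neural tangent regime, benign overfitting follows from the geometry of the inputs alone. It needs no independence, concentration or symmetry, and the data may be infinite-dimensional. When nearest neighbor distances have a typical size, high intrinsic dimension is both necessary and sufficient on average over sample sizes.

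Several questions remain. The exponents in Theorem 5(2) do not match; we obtain the exact order only for densities on manifolds. We do not know whether high intrinsic dimension suffices with neither the factor $\log D$ of Theorem 5(1) nor the hypothesis of Theorem 5(2). Our upper bounds are for clipped predictions, and they do not exclude rare large errors without clipping. The most important question is whether an analogue of inequality (1) holds when the features are learned.

## A Proof of Lemma 7

On the sphere, $\|z-z'\|^2=2(1-u)$ with $u=z^\top z'$. Each power $u^j$ is a positive semidefinite kernel, so it suffices to compare Maclaurin coefficients in $u$.

By (2), the $j$th coefficient of $e^{-\theta\|z-z'\|}$ is $\int_0^\infty\nu_\theta(t)\,t^je^{-t}/j!\,dt$. For $\theta=1$ this is at most $c(1+j)^{-3/2}$. Since $\nu_1-\frac12\nu_2$ is positive, and at least $t^{-5/2}/c$ for $t\ge1$, the kernel of $M$ has $j$th coefficient at least $(1+j)^{-5/2}/c$.

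All the functions in Definition 2 have nonnegative coefficients, and $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$. So the coefficients of $N_L$ dominate those of $2^{1-L}(1+u)\kappa_0(u)$, which are at least $(1+j)^{-3/2}/c$. This proves $\mathbf K\succeq A_1/c$.

Since $M\preceq A_1$, the remaining claims follow if the coefficients of
$$F(u)=N_L(u)-c_L\,e^{-\sqrt{2(1-u)}}$$
are $O(j^{-5/2})$. We use two published results.

- Chen and Xu [8, Section 3.1] prove that, for some $R>1$, the function $N_L$ is analytic on the disc $\{|u|<R\}$ with the rays $[1,\infty)$ and $(-\infty,-1]$ removed.
- A function that is analytic on such a domain, and is $O(|1\mp u|^{3/2})$ as $u\to\pm1$, has coefficients $O(j^{-5/2})$ [9, Theorems VI.3 and VI.5].

Near $u=1$, put $s=\sqrt{2(1-u)}$, so that $\arccos u=2\arcsin(s/2)$. Then $\kappa_0$ and $\kappa_1$ are analytic functions of $s$, with $\kappa_0=1-s/\pi+O(s^3)$ and $\kappa_1=1-s^2/2+O(s^3)$. Hence $\sqrt{2(1-\kappa_1)}=s+O(s^2)$ is also analytic in $s$. By induction, $N_l$ is analytic in $s$, and
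$$N_l=2(l+1)-\frac{l(l+1)}\pi\,s+O(s^2).$$
The terms linear in $s$ cancel in $F$. So near $1$, $F$ is an affine function of $u$ plus $O(|1-u|^{3/2})$.

Near $u=-1$, both $\kappa_1(u)$ and $(1+u)\kappa_0(u)$ are $O(|1+u|^{3/2})$, so $N_1=1+O(|1+u|^{3/2})$. The functions $\kappa_0$ and $\kappa_1$ are analytic at the points $\kappa_1^{(l)}(-1)\in[0,1)$, $l\ge1$. By induction, $N_L$ is a constant plus $O(|1+u|^{3/2})$. The exponential term of $F$ is analytic at $-1$.

Subtracting from $F$ the cubic polynomial that matches its affine parts at $\pm1$ leaves a function to which the second result applies. ∎

## B Proof of Theorem 6

**Part 1.** Let $p$ be the density, and let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. Fix $0<\delta<1/16$. Choose finitely many disjoint compact subsets $F_l$ of the manifold, each of positive mass and with total mass at least $1-\delta$, such that $p_l\le p\le2p_l$ on $F_l$ for constants $p_l>0$. For a large constant $b$, define $R_l=R_l(n)$ by $np_l\omega_dR_l^d=b^d$. We record three estimates as $n\to\infty$.

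First, a maximal $R_l$-separated subset of $F_l$ has at most $2\,\mathrm{vol}(F_l)/(\omega_d(R_l/2)^d)$ points when $n$ is large. The ball of radius $R_l$ around such a point meets the manifold inside a $(d,d)$-plate, defined by the tangent space. As $\sum_lp_l\,\mathrm{vol}(F_l)\le1$, there are at most $2n(2/b)^d$ plates in all. Since $\binom{2d}d\le4^d$, inequality (8) shows that the event "$x\in F_l$ and $\Gamma_n>c_0R_l/\sqrt d$ for some $l$" has probability at most $4(8/b)^d$.

Second, at almost every $x\in F_l$, the Lebesgue differentiation theorem gives $\Pr(r_n<R_l/b^2\mid x)\le2b^{-d}+o(1)$.

Third, take $t=b^5d/R_l^2$. At almost every $x\in F_l$, using $\omega_d\ge(2/\sqrt d)^d$,
$$\mathbb E\Big[\sum_je^{-t\|x-x_j\|^2/2}\;\Big|\;x\Big]=n\,p(x)(2\pi/t)^{d/2}+o(1)\le2b^{-d}+o(1).$$
Markov's inequality and Lemma 12 then bound $\Gamma_n$ from below.

Fix $b$ large enough. Then, with probability at least $1-\delta-8^{-d}-o(1)$, there is an $l$ for which
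$$x\in F_l,\qquad r_n\ge\frac{R_l}{b^2},\qquad \frac{R_l}{c\sqrt d}\le\Gamma_n\le\frac{c_0R_l}{\sqrt d}. \tag{11}$$
Inequality (7) with $\epsilon=c_0b^2/\sqrt d$, followed by $\delta\to0$, gives $\limsup_nV_n\le c/\sqrt d$.

For the upper bound on $\bar V_N$, call $z_i$ typical if it satisfies (11) with respect to the other $n$ points. Two typical points in the same $F_l$ have $w_{ij}^2\le c\rho_{ij}^2$. The sets $F_l$ are at positive distance from each other and $R_l\to0$. So by (1), pairs of typical points in different sets contribute $o(n)$ to $\sum_{i\ne j}w_{ij}^2$. Each atypical point contributes at most $c$, as in the proof of Lemma 14. Hence there is an $\eta>0$, independent of $N$, such that for $n\le N$,
$$V_n\le c(\delta+8^{-d})+o(1)+cn\,\mathbb E\big[\Delta_n\mathbb 1[\Gamma_n\ge\eta N^{-1/d}]\big].$$
By Lemma 14, these expectations sum to at most $(\log N)/d+O(1)$. Letting $N\to\infty$ and then $\delta\to0$ gives $\limsup_N\bar V_N\le c/d$.

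For the lower bound, (11) shows that there is an integer constant $c_3\ge2$ such that, for all large $n$, we have $\Gamma_{c_3^dn}\le\Gamma_n/2$ with probability at least $1/2$. So $\mathbb E\Delta_j$ sums to at least $1/4$ over each range $n<j\le c_3^dn$. There are $\log N/(d\log c_3)-O(1)$ disjoint such ranges below $N$. Lemma 14 gives $\liminf_N\bar V_N\ge1/(cd)$.

**Part 2.** Constants may depend on $\alpha$ and $b$. Let $n$ be large, and put $\ell=\lceil\log n\rceil$, $\varrho=\ell^{(1-\alpha)/2}$ and $a=\ell^{1/12}$.

By the density bound, any ball of radius $s$ contains $\xi$ with probability at most $b^\ell\omega_\ell s^\ell(\ell!)^{\alpha/2}\le(cs/\varrho)^\ell$. So, with probability at least $1-1/n$, all the training values of $\xi$ are at distance at least $\varrho/c$ from the test value. Also $\|\xi\|\le a$ with probability at least $1-c/a^2$. In that case the inverse of the map $\xi\mapsto x$ is $ca^2$-Lipschitz on $\mathbb B(x,1/(4a))\cap\mathbb S$. Thus $r_n\ge\varrho/(ca^2)$ with probability at least $1-c/a^2$.

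Let $h=\lfloor\eta\ell\rfloor$ for a small constant $\eta$, and let $D=\lceil\ell^{(\alpha+1)/(\alpha-1)}\rceil$. By Markov's inequality, with probability at least $1-c/a^2$,
$$\sum_{i\le h}\zeta_i^2\le a^2h,\qquad \sum_{i>h}\xi_i^2\le a^2\varrho^2,\qquad \sum_{i>D}\xi_i^2\le\varrho^2/\ell.$$
The first condition confines $(\xi_i)_{i\le h}$ to an ellipsoid whose smallest semiaxis is at most $ca\varrho$. By comparing volumes, this ellipsoid is covered by $3^h\prod_{i\le h}(h/i)^{\alpha/2}\le(3e^{\alpha/2})^h\le n^{1/4}$ balls of that radius.

Put $m=\lfloor\log n/(4\log(D+2))\rfloor$. The map $\xi\mapsto x$ is $1$-Lipschitz. So, on the event above, $x$ lies in one of at most $n^{1/4}$ fixed $(D+1,m)$-plates of radius $ca\varrho$. Also $\binom{D+1+m}m\le(D+2)^m\le n^{1/4}$. Theorem 4 with $\epsilon=ca^3/\sqrt m$ gives
$$V_n\le c\big(a^3/\sqrt m+n^{-1/2}+a^{-2}\big)=O(\ell^{-1/6}).$$

**Part 3.** Choose $r=r(N)\le1/2$ with $\log(1/r)=o(\sqrt{\log N})$ and $\Pr(r_N<r)\to0$. Then $d=\log N/\log(1/r)$ satisfies $d/\sqrt{\log N}\to\infty$. In Theorem 5(1) we can take $D$ polynomial in $d/r$, so that $\log D=O(\log(1/r)+\log\log N)=o(d)$. ∎
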